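# Trading Clean Qubits for Step Size in Learning One Hamiltonian Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much purity is needed to estimate one Pauli coefficient of an arbitrary $n$-qubit Hamiltonian with $\|H\|\le\Lambda$ when pulses can be applied only at multiples of a step size $\tau$. The eigenphase engineering of Shin and Tong reaches the Heisenberg limit at $\tau=\widetilde\Theta(1/\Lambda)$ using $2n$ pure qubits. Suppose instead that each experiment has only $b$ clean qubits and at most $n-C\log(\Lambda/\varepsilon)$ ancillas. For $\tau\le1/\Lambda$ and $\varepsilon\le\Lambda/32$, we prove that error $\varepsilon$ requires total evolution time
$$\Omega\Big(\frac1\varepsilon+\frac{\Lambda^2\tau}{2^b\varepsilon^2}\Big),$$
even with adaptive experiments and with backward or controlled evolution. A forward-only algorithm matches this bound up to logarithmic factors for all $b\ge1$ and $\Lambda\tau\le c/\log^4(\Lambda/\varepsilon)$. In this regime, each clean qubit doubles the step size at which the Heisenberg limit is attainable, up to logarithmic factors. Near-maximal step size requires $\log_2(\Lambda/\varepsilon)-O(\log\log(\Lambda/\varepsilon))$ clean qubits, and $\lceil\log_2(\Lambda/\varepsilon)\rceil$ suffice. Under the same ancilla restriction, the Knill–Laflamme trace-estimation algorithm is query-optimal with one clean qubit.

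## 1 Introduction

A Hamiltonian coefficient is learned at the Heisenberg limit if error $\varepsilon$ costs total evolution time $\widetilde O(1/\varepsilon)$. When the other terms are unknown, control pulses are used to keep them from destroying the signal. Two known methods do this for an arbitrary Hamiltonian of norm at most $\Lambda$, with evolution time independent of the system size.

Randomized reshaping averages the unwanted terms away with Pauli pulses [2, 3]. It needs a pulse after every time interval of order $\varepsilon/\Lambda^2$. Eigenphase engineering, introduced by Shin and Tong [1], protects the probe with a spectral gap. It needs pulses only at intervals $\widetilde\Theta(1/\Lambda)$, close to the largest step size at which $H$ is identifiable [4].

The two methods also differ in a second resource. Reshaping works when all qubits but one are maximally mixed, the usual idealization of nuclear magnetic resonance [5]. The single-coefficient algorithm of [1, Theorem 6] prepares a pure state of $2n$ qubits. This leads to our question:

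> *How much purity does Heisenberg-limited learning need at a given step size?*

We determine the trade-off up to logarithmic factors, for devices with somewhat fewer ancillas than system qubits. The step sizes of the two known methods are its endpoints.

### 1.1 Problem setup

Let $H$ be a traceless $n$-qubit Hamiltonian with $\|H\|\le\Lambda$, with no locality or sparsity assumption. Given a nonidentity Pauli string $P$, we must estimate $h=2^{-n}\operatorname{Tr}(PH)$ to error $\varepsilon$ with probability at least $2/3$. Throughout, $0<\varepsilon\le\Lambda/32$.

**Access model.** The device has $a$ ancillas and total dimension $D=2^{n+a}$. An *experiment with $b$ clean qubits*, for an integer $b$, starts in any known state satisfying
$$\rho\preceq 2^b I/D. \tag{1}$$
It alternates arbitrary known unitaries with *steps* $e^{-iH\tau}$ and ends with an arbitrary measurement. A protocol runs a sequence of experiments, each chosen using random bits and earlier outcomes. Only classical information passes between experiments.

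Condition (1) covers $b$ pure qubits with the rest maximally mixed. It also covers product states of polarization $\alpha$ with $(1+\alpha)^{n+a}\le2^b$. Measuring or resetting a qubit in the middle of an experiment counts as one more clean ancilla.

Our lower bound also allows *extended steps* $e^{-i\tau H\otimes\Sigma}$, where $\Sigma$ is a known Hermitian operator on the ancillas with eigenvalues in $\{0,\pm1\}$. These include backward and controlled evolution.

**Metrics.** The total evolution time is $T=\mathcal N\tau$, where $\mathcal N$ is the largest number of steps the protocol can use. The letters $c,C$ denote positive universal constants, and tildes hide powers of $\log(\Lambda/\varepsilon)$.

### 1.2 Main results

**Theorem 1 (Lower bound).** *Let $\tau\le1/\Lambda$ and $a\le n-C\log(\Lambda/\varepsilon)$. Every protocol that solves the task with $b$ clean qubits, even using extended steps, has*
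$$T\ge c\Big(\frac1\varepsilon+\frac{\Lambda^2\tau}{2^b\varepsilon^2}\Big).$$

**Theorem 2 (Upper bound).** *Let $b\ge1$ and $\Lambda\tau\le c/\log^4(\Lambda/\varepsilon)$. There is a protocol with $b$ clean qubits, at most $\min\{b-1,\log_2(\Lambda/\varepsilon)\}$ ancillas, and only ordinary forward steps, that solves the task with*
$$T=\widetilde O\Big(\frac1\varepsilon+\frac{\Lambda^2\tau}{2^b\varepsilon^2}\Big).$$

Combining the two theorems gives the trade-off.

**Corollary 3.** *Let $b\ge1$, $\Lambda\tau\le c/\log^4(\Lambda/\varepsilon)$, and $\log_2(\Lambda/\varepsilon)\le a\le n-C\log(\Lambda/\varepsilon)$. Then $T=\widetilde O(1/\varepsilon)$ is attainable if and only if $\tau=\widetilde O(2^b\varepsilon/\Lambda^2)$. When $\tau=\widetilde\Theta(1/\Lambda)$, attaining it requires*
$$b\ge\log_2(\Lambda/\varepsilon)-O(\log\log(\Lambda/\varepsilon)),$$
*and $b=\lceil\log_2(\Lambda/\varepsilon)\rceil$ suffices.*

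The $2n$ clean qubits of [1] can therefore be reduced to a number independent of $n$. Under the ancilla restriction, the leading term of this number is optimal. With a constant number of clean qubits, the same step size forces the standard quantum limit $\widetilde\Theta(\Lambda/\varepsilon^2)$.

| Method | Clean qubits | Step size giving $T=\widetilde O(1/\varepsilon)$ |
|---|---|---|
| Reshaping [2, 3], with the other qubits mixed | $1$ | $\Theta(\varepsilon/\Lambda^2)$ |
| Shin and Tong [1] | $2n$ | $\widetilde\Theta(1/\Lambda)$ |
| **Theorem 2** | $b$ | $\widetilde\Theta(\min\{2^b\varepsilon/\Lambda^2,\,1/\Lambda\})$ |
| **Theorem 1**, under its hypotheses | $b$ | must be $\widetilde O(2^b\varepsilon/\Lambda^2)$ |

### 1.3 Comparison with previous works

The closest work is [1]. Our algorithm keeps its gapped control and its extrapolation, but protects a high-dimensional subspace instead of two pure states. Our largest step size is smaller than theirs by a factor $\log^3(\Lambda/\varepsilon)$.

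Mixedness alone does not prevent Heisenberg scaling. Boixo and Somma [6] attain it with one clean qubit, and Fiderer, Fraïsse and Braun [7] find the optimal Fisher information of a mixed probe when a single parameter is unknown. For a fixed set of unknown terms, [6] also uses high-order product formulas to bring the number of short evolutions close to $1/\varepsilon$. Theorem 1 shows that, in our model, such a saving cannot be uniform in the number of terms.

Other known obstructions come from too little control [8] or from the lack of inverse evolution [9, 10, 11]. Ours allows arbitrary pulses and inverse evolution, and it disappears when the state is pure. For $q$-query algorithms with one clean qubit, Girish [12] proves strong bounds on Fourier growth from level two upward. Estimating a bias concerns level one, where the bound listed in [12] is $O(q)$, as for unrestricted quantum algorithms. We know of no earlier lower bound that relates purity to step size.

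### 1.4 Overview of the techniques

For the upper bound, the clean qubits index $K=2^{b-1}$ randomly conjugated copies of $H$. A reflection holds the index in its uniform superposition, so the system sees the average of the copies. This reduces the unwanted terms by a factor $\sqrt K$. We then replace the copies adiabatically every polylogarithmically many steps, so that the residual errors add incoherently. The resulting dephasing rate is $\widetilde O(\Lambda^2\tau/K)$. Our adiabatic estimate is a discrete version of the complex-time method; see [16].

For the lower bound, we hide the signal in Gaussian random matrices. A small change of the signal can be imitated by a change of these matrices, with coefficients that act on the system purifying $\rho$. The learner has no access to that system. The Fisher information is then controlled by the second moment of a Gaussian divergence.

For $q$ steps, this moment has a term of size $q$ and a sum over pairs of steps, which could be of size $q^2$. To leading order in the dimension, a pair contributes only if each step influences the other. Causality therefore leaves only the $q$ diagonal pairs.

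Bounding Fisher information through a purification goes back to [13]. The divergence identity is standard in Malliavin calculus [14], and we use the Poincaré inequality with matrix coefficients as in [15]. The new ingredients are the choice of coefficients and the cancellation by causality.

## 2 Preliminaries and notation

We write $\|\cdot\|$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm F}$ for the operator, trace and normalized Frobenius norms. After a known Clifford conjugation, we may assume that $P=Z$, the Pauli $Z$ on qubit 1. Qubits $2,\dots,n$ form the *bath*, of dimension $d=2^{n-1}$. Other notation is local to Section 3 or Section 4.

### 2.1 Probabilistic tools

We use the following standard facts [18, 19]. Let $g=(g_\alpha)$ be independent standard Gaussians, and let $\partial_\alpha=\partial/\partial g_\alpha$.

- **Integration by parts and the Poincaré inequality.** If $f$ is smooth and its derivatives grow at most polynomially, then $\mathbb E\,g_\alpha f=\mathbb E\,\partial_\alpha f$ and $\operatorname{Var}f\le\sum_\alpha\mathbb E|\partial_\alpha f|^2$.
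- **The Efron–Stein inequality.** If changing any one of $K$ independent inputs changes $f$ by at most $\beta$, then $\operatorname{Var}f\le K\beta^2/2$.
- **Norm of a GUE matrix.** Let $S=d^{-1}\sum_{P'}g_{P'}P'$, summed over all $d^2$ Pauli strings on the bath. Then $\mathbb ES^2=I$, and $\Pr[\|S\|>3]\to0$ as $d\to\infty$.

Both variance inequalities also hold for functions with values in a Hilbert space.

**Lemma 1.** *Let $Y_\alpha(g)$ be smooth matrix-valued functions, bounded together with their derivatives, and let $\delta(Y)=\sum_\alpha(g_\alpha-\partial_\alpha)Y_\alpha$. Then*
$$\mathbb E\operatorname{Tr}\delta(Y)^2=\sum_\alpha\mathbb E\operatorname{Tr}Y_\alpha^2+\sum_{\alpha,\beta}\mathbb E\operatorname{Tr}(\partial_\beta Y_\alpha\,\partial_\alpha Y_\beta).$$

*Proof.* Integration by parts turns the left side into $\sum_\alpha\mathbb E\operatorname{Tr}(Y_\alpha\,\partial_\alpha\delta(Y))$. Substitute $\partial_\alpha\delta(Y)=Y_\alpha+\sum_\beta(g_\beta-\partial_\beta)\partial_\alpha Y_\beta$ and integrate by parts again. ∎

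### 2.2 Extrapolation

As in [1], we use the Lagrange weights at zero for the nodes $1^2,\dots,w^2$:
$$\gamma_j=(-1)^{j-1}\frac{2(w!)^2}{(w-j)!\,(w+j)!},\qquad|\gamma_j|\le2.$$

**Lemma 2.** *If $f$ is analytic with $|f|\le f_{\max}$ on $|t|\le t_0$, and $w^2\tau\le t_0/2$, then*
$$\Big|\sum_{j=1}^w\gamma_jf(j^2\tau)-f(0)\Big|\le4w2^{-w}f_{\max}.$$

*Proof.* The formula is exact for polynomials of degree below $w$. By Cauchy's estimate, the Taylor remainder is at most $2^{1-w}f_{\max}$ at each node. ∎

## 3 Eigenphase engineering with few clean qubits

### 3.1 Transporting a protected subspace

Take an index register of dimension $K=2^{b-1}$ with uniform superposition $|u\rangle$. Set $\Pi=|u\rangle\langle u|\otimes I$ and $R=2\Pi-I$. Fix a positive integer $w$ with $2^w\ge K$, and put
$$\ell=2w^2,\qquad t_0=\frac{c_1}{\ell\Lambda},\qquad\chi=\ell|t|\Lambda.$$
Here $c_1$ is a sufficiently small universal constant and $|t|\le t_0$, so $\chi\le c_1$.

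A *frame* is a unitary $\mathbf Q=\sum_i|i\rangle\langle i|\otimes Q_i$ in which every $Q_i$ commutes with $Z$. Define
$$F_{\mathbf Q}=R\,\mathbf Q^\dagger e^{-iHt}\mathbf Q.$$
Since $F_{\mathbf Q}=R+O(|t|\Lambda)$, its spectrum lies near $\pm1$. The spectral projector
$$\Pi_{\mathbf Q}=\frac1{2\pi i}\oint_{|z-1|=1}(z-F_{\mathbf Q})^{-1}dz$$
is analytic in $t$ and equals $\Pi+O(|t|\Lambda)$. Set
$$N_{\mathbf Q}=\langle u|\Pi_{\mathbf Q}|u\rangle,\qquad\Omega_{\mathbf Q}=\Pi_{\mathbf Q}|u\rangle N_{\mathbf Q}^{-1/2}.$$
For real $t$, the map $\Omega_{\mathbf Q}$ is an isometry from the system onto the range of $\Pi_{\mathbf Q}$. Call a frame *flat* if all its $Q_i$ are equal. A flat frame has $\Pi_{\mathbf Q}=\Pi$ and $\Omega_{\mathbf Q}=|u\rangle\otimes I$.

To move from $\mathbf Q$ to another frame $\mathbf Q'$, write $\mathbf Q'\mathbf Q^\dagger=e^{i\mathbf X}$ using the principal logarithm. Then $\|\mathbf X\|\le\pi$, and $e^{is\mathbf X}\mathbf Q$ is a frame for real $s$. Let
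$$F(s)=R\,\mathbf Q^\dagger e^{-is\mathbf X}e^{-iHt}e^{is\mathbf X}\mathbf Q,\qquad s(x)=\frac1{1+e^{-x/w}}.$$
A *block* is the product of $\ell$ factors
$$B=F(s(w^2-1))\cdots F(s(-w^2)).$$
Its effective action on the system is
$$M=N_{\mathbf Q'}^{-1/2}\langle u|\Pi_{\mathbf Q'}B\,\Pi_{\mathbf Q}|u\rangle N_{\mathbf Q}^{-1/2}.$$
For real $t$, $M=\Omega_{\mathbf Q'}^\dagger B\,\Omega_{\mathbf Q}$ is a contraction.

**Lemma 3 (One block).**

1. *$M$ is analytic on $|t|\le t_0$, with $\|M-I\|\le C\chi$. Its derivative at zero is $-i\ell\bar H$, where $\bar H$ is Hermitian and $2^{-n}\operatorname{Tr}(Z\bar H)=h$.*
2. *For $0\le t\le t_0$, $\|B\Omega_{\mathbf Q}-\Omega_{\mathbf Q'}M\|\le C\chi2^{-w}$.*
3. *For $0\le t\le t_0$, changing one pair $(Q_i,Q_i')$ changes $M$ by at most $C\chi/K$ in operator norm.*

The proof is in Appendix A.1.

### 3.2 Estimating the coefficient

Let $\mathcal G$ be the finite group generated by $\operatorname{diag}(1,i)$ on qubit 1 and the Pauli strings on the bath. An experiment with $m\ge2$ blocks runs as follows.

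1. Draw independent frames $\mathbf Q_0,\dots,\mathbf Q_m$. The first and last are flat, each with a uniform value in $\mathcal G$. The others have independent uniform entries in $\mathcal G$.
2. Prepare $|u\rangle$ on the index and $|+\rangle$ on qubit 1. Leave the bath maximally mixed.
3. Apply the $m$ blocks that connect consecutive frames.
4. Measure $X$ or $Y$ on qubit 1.

This uses $b$ clean qubits. It respects the step size whenever $t$ is a positive multiple of $\tau$.

Let $M_1,\dots,M_m$ be the effective blocks. Set $J=|0\rangle\langle1|\otimes I$ and $\mathcal M_k(O)=M_k(\bar t)^\dagger O M_k(t)$. Multiplying every entry of every frame on the right by a fixed element of $\mathcal G$ preserves their joint distribution and conjugates each $M_k$ by that element. Hence the expectation of any product of the maps $\mathcal M_k$ commutes with conjugation by $\mathcal G$.

The multiples of $J$ are the only operators that transform as $J$ does under $\mathcal G$. So $J$ is an eigenvector of each such expectation. Define $z_m(t)$ by
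$$\mathbb E\,\mathcal M_1\cdots\mathcal M_m(J)=z_m(t)J.$$

**Lemma 4 (The signal).**

1. *For $0\le t\le t_0$, the experiment has $\langle X\rangle+i\langle Y\rangle=z_m(t)+O(m\chi2^{-w})$.*
2. *On $|t|\le t_0$, $z_m$ has an analytic logarithm with $|\log z_m|\le m$, $\log z_m(0)=0$, and $(\log z_m)'(0)=2im\ell h$.*
3. *There are a universal $c_2>0$ and a real function $\phi(t)$, independent of $m$, such that whenever $0\le t\le t_0$ and $m\chi^2\le c_2K$,*
$$|z_m(t)|\ge\tfrac9{10},\qquad|\operatorname{Im}\log z_m(t)-m\phi(t)|\le\tfrac19.$$

The proof is in Appendix A.2.

*Proof of Theorem 2.* If $K>\Lambda/\varepsilon$, replace $K$ by the largest power of two not exceeding $\Lambda/\varepsilon$. The second term of the claimed bound is then $O(1/\varepsilon)$, so nothing is lost.

Take $w=\lceil C_0\log(\Lambda/\varepsilon)\rceil$ for a large constant $C_0$, and use the nodes $t_j=j^2\tau$ for $1\le j\le w$. Let $m$ be the largest power of two with
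$$m\le\min\Big\{\frac{c_2K}{(\ell w^2\tau\Lambda)^2},\ \frac1{\ell\tau\varepsilon}\Big\}.$$
For small enough $c$, the hypothesis on $\tau$ gives $w^2\tau\le t_0/2$ and $m\ge2$. Put $\beta=m\ell\tau\varepsilon/4\le1/4$.

At each node, estimate $z_k(t_j)$ to error $\beta/2$ for $k=2,4,\dots,m$, drawing new frames in every run. By Lemma 4(1), the bias is at most $Cm\ell w^2\tau\Lambda2^{-w}\le\beta/4$. By Hoeffding's inequality, $O(\beta^{-2}\log(10wm/k))$ runs give failure probability at most $k/(10wm)$. All estimates succeed with probability at least $4/5$.

Each estimate determines $\Phi_k=\operatorname{Im}\log z_k(t_j)$ modulo $2\pi$ to error $\beta$. Lemma 4 gives $|\Phi_2|\le2$ and $|\Phi_{2k}-2\Phi_k|\le1/3$. We resolve the multiples of $2\pi$ as in robust phase estimation [17]: take the principal value at $k=2$, and afterwards the value nearest twice the previous estimate. This yields $\Phi_m$ to error $\beta$.

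The function $f(t)=\log z_m(t)/(2im\ell t)$ is analytic on $|t|\le t_0$. It satisfies $f(0)=h$ and, by the maximum principle, $|f|\le\Lambda/(2c_1)$. At real $t$, its real part is $\Phi_m/(2m\ell t)$. We output $\sum_j\gamma_j\operatorname{Re}f(t_j)$, evaluated with the estimated phases. By Lemma 2, the error is at most
$$\frac{2w2^{-w}\Lambda}{c_1}+\sum_{j\ge1}\frac{\beta}{m\ell\tau j^2}\le\frac\varepsilon2+\frac{\pi^2\varepsilon}{24}<\varepsilon.$$

A run with $k$ blocks takes time at most $k\ell w^2\tau$. Summing over $k$ and $j$ gives
$$T=O\Big(\frac{w^3\log(2w)}{m\ell\tau\varepsilon^2}\Big)=\widetilde O\Big(\frac1\varepsilon+\frac{\Lambda^2\tau}{K\varepsilon^2}\Big).\qquad∎$$

## 4 Lower bound

A state satisfying (1) is a mixture of normalized projectors of rank $r=2^{-b}D$, where we may assume $b\le n+a$. Revealing which projector was drawn can only help the learner. We therefore take $\rho=JJ^\dagger/r$ for an isometry $J:\mathbb C^r\to\mathbb C^D$. We also discard experiments with no steps, since they carry no information.

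For matrices of any size, write $\operatorname{tr}=D^{-1}\operatorname{Tr}$ and
$$\|X\|_2^2=\operatorname{tr}X^\dagger X,\qquad\|X\|_{L^2}^2=\mathbb E\|X\|_2^2.$$
System operators are extended by the identity to all other registers.

### 4.1 The hard family

For $\alpha=(s,P')$, with $s\in\{0,1\}$ and $P'$ a Pauli string on the bath, let $E_\alpha=|s\rangle\langle s|\otimes P'/d$. Set $\sigma=\Lambda\tau/16$. For $|\theta|\le\sigma$, define
$$A=\theta Z+\sigma\sum_\alpha g_\alpha E_\alpha=\begin{pmatrix}\theta+\sigma S_0&0\\0&-\theta+\sigma S_1\end{pmatrix},\qquad\widetilde H=\frac2\tau\arctan A.$$
Here $S_0,S_1$ are independent GUE matrices. We take $d$ large enough that $\|A\|\le4\sigma\le1$ with probability at least $0.995$.

The arctangent makes every extended step a rational function of $A$:
$$U_j=e^{-i\tau\widetilde H\Sigma_j}=2R_j-I,\qquad R_j=(I+i\Sigma_jA)^{-1},\qquad\|R_j\|\le1.$$
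Fix an experiment with $q$ steps and known unitaries $V_0,\dots,V_q$. Put $W_1=V_0$, $W_{j+1}=V_jU_jW_j$, and $W=W_{q+1}$. For $0<\lambda\le1$, define the averaged and slightly depolarized output
$$\omega_\theta=\frac{\mathbb E\,W\rho W^\dagger+\lambda I/D}{1+\lambda}.$$

We will work on $\mathbb C^q\otimes\mathbb C^D$, whose first factor labels the steps. On this space let
$$\eta(X)=\sum_\alpha E_\alpha XE_\alpha.$$
This map dephases qubit 1 and depolarizes the bath. It is the orthogonal projection onto the algebra $\mathcal B$ of operators that commute with every $E_\alpha$. This algebra has dimension $2q^24^a$, and $Z$ lies in its center. Set $\zeta=2^a/d$.

**Lemma 5 (Crossing terms).** *For operators $X_1,\dots,X_4$ on $\mathbb C^q\otimes\mathbb C^D$,*
$$\sum_\alpha\|\eta(X_1E_\alpha X_2)\|_2^2\le q^3\zeta^2\|X_1\|^2\|X_2\|^2,\tag{2}$$
$$\Big|\sum_{\alpha,\beta}\operatorname{tr}(X_1E_\alpha X_2E_\beta X_3E_\alpha X_4E_\beta)\Big|\le q^3\zeta^2\prod_{i=1}^4\|X_i\|.\tag{3}$$

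*Proof.* The $E_\alpha$ are orthogonal, with $\|E_\alpha\|_2^2=q/(2d^2)$. The linear map $X\mapsto\eta(X_1XX_2)$ has rank at most $2q^24^a$, and its norm with respect to $\|\cdot\|_2$ is at most $\|X_1\|\|X_2\|$. Its squared Hilbert–Schmidt norm is at most the rank times the squared norm, which gives (2).

The sum in (3) equals $\sum_\beta\operatorname{tr}\big(\eta(X_2E_\beta X_3)\,\eta(X_4E_\beta X_1)\big)$. Apply Cauchy–Schwarz and (2). ∎

This lemma is the only source of the restriction on ancillas.

### 4.2 Fisher information of one experiment

**Lemma 6.** *Let $B=16q2^b/\lambda$, and suppose that $\zeta\le B^{-8}$. For $|\theta|\le\sigma$, the outcome probabilities $p_x(\theta)$ of any measurement on $\omega_\theta$ satisfy*
$$\sum_x\frac{p_x'(\theta)^2}{p_x(\theta)}\le\frac{40\cdot2^bq}{\sigma^2}.$$

*Proof.* **Step 1: a causal derivative formula.** Put $\kappa=\lambda/(q2^b)=16/B$. For $1\le j\le q+1$, define the block row
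$$\Phi_j=\Big(W_jJ,\ \ \sqrt\kappa\,\mathbf 1_{1\le j}W_jW_1^\dagger,\ \dots,\ \sqrt\kappa\,\mathbf 1_{q\le j}W_jW_q^\dagger\Big).$$
Let $\Psi=\Phi_{q+1}$. Then $\Psi\Psi^\dagger=WJJ^\dagger W^\dagger+\kappa qI$, so
$$\omega_\theta=\frac{\mathbb E\,\Psi\Psi^\dagger}{r(1+\lambda)}.$$
Also $\|\Phi_j\|^2\le1+\kappa q\le2$. Let $\psi$ be the block column with entries $\psi_j=R_j\Phi_j$ for $1\le j\le q$.

The matrices $\Phi_1$ and $\Phi_{j+1}-V_jU_j\Phi_j$ do not depend on $A$. If $A$ varies in a Hermitian direction $E$ on the system, then $\partial_ER_j=-iR_j\Sigma_jER_j$. Induction gives
$$\partial_E\Phi_j=\sum_{k<j}L_{jk}E\psi_k,\qquad L_{jk}=-2iW_jW_{k+1}^\dagger V_kR_k\Sigma_k.$$
Consequently,
$$\partial_E\Psi=LE\psi,\qquad\partial_E\psi=GE\psi.\tag{4}$$
Here $L$ is the block row $(L_{q+1,k})_k$. The matrix $G$ is block lower triangular, with $G_{jj}=-iR_j\Sigma_j$ and $G_{jk}=R_jL_{jk}$ for $k<j$. Triangularity gives the cancellation on which the proof rests:
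$$|\operatorname{tr}(ZGZG)|=\Big|\sum_j\operatorname{tr}\big((ZG_{jj})^2\big)\Big|\le q.\tag{5}$$
With $N=\psi\psi^\dagger$, we have $\|N\|\le2q$, $\|G\|\le2q$ and $\|L\|^2\le4q$. All three are at most $B$.

**Step 2: the averaged Gram matrix.** Fix $\theta$, and let $\Gamma=\mathbb E\,\eta(N)\in\mathcal B$. The last $q$ block columns of $\psi$ form the matrix
$$\sqrt\kappa\,\operatorname{diag}(R_jW_j)\,(\mathbf 1_{k\le j})_{j,k}\,\operatorname{diag}(W_k^\dagger).$$
The middle factor has an inverse of norm at most 2. When $\|A\|\le1$, we also have $\|R_j^{-1}\|^2\le2$, and hence $N\succeq\kappa I/8$. This event has probability at least $1/2$, so $\Gamma\succeq I/B$.

It follows that $K=\Gamma^{-1}Z$ is a deterministic Hermitian element of $\mathcal B$ with $\|K\|\le B$. Define
$$F=\eta(NK)=Z+\Delta,\qquad\Delta=(\eta(N)-\Gamma)K.$$
By (4), $\partial_\alpha N=\sigma(GE_\alpha N+NE_\alpha G^\dagger)$. The Poincaré inequality and (2) give $\|\eta(N)-\Gamma\|_{L^2}^2\le4B^7\zeta^2$. Therefore
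$$\|\Delta\|_{L^2}\le2B^{9/2}\zeta\le B^{-3}.\tag{6}$$

**Step 3: imitating the signal.** Define
$$Y_\alpha=\psi^\dagger KE_\alpha\psi.$$
These matrices are Hermitian because $K$ commutes with $E_\alpha$. As functions of $g$, they are bounded together with their derivatives. By (4),
$$\sum_\alpha(\partial_\alpha\Psi)Y_\alpha=\sigma LF\psi=\sigma\,\partial_\theta\Psi+\sigma L\Delta\psi.$$
Integrating $\partial_\alpha(\Psi Y_\alpha\Psi^\dagger)$ by parts shows that
$$\sum_\alpha\mathbb E\big[(\partial_\alpha\Psi)Y_\alpha\Psi^\dagger+\Psi Y_\alpha\partial_\alpha\Psi^\dagger\big]=\mathbb E\,\Psi\delta(Y)\Psi^\dagger.$$
Combining these two identities,
$$\partial_\theta\,\mathbb E\Psi\Psi^\dagger=\mathbb E(\Xi\Psi^\dagger+\Psi\Xi^\dagger),\qquad\Xi=\frac{\Psi\delta(Y)}{2\sigma}-L\Delta\psi.\tag{7}$$

**Step 4: bounding the divergence.** We apply Lemma 1. Its first term is
$$\sum_\alpha\mathbb E\operatorname{tr}Y_\alpha^2=\mathbb E\operatorname{tr}F^2\le\|F\|_{L^2}^2\le(\sqrt q+B^{-3})^2\le2q.$$
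For its second term, write
$$\partial_\beta Y_\alpha=\sigma(C_{\alpha\beta}+C_{\alpha\beta}^\dagger),\qquad C_{\alpha\beta}=\psi^\dagger KE_\alpha GE_\beta\psi.$$
That term then equals $2\sigma^2\operatorname{Re}\mathbb E(I_1+I_2)$, where
$$I_1=\sum_{\alpha,\beta}\operatorname{tr}(C_{\alpha\beta}C_{\beta\alpha})=\operatorname{tr}(FGFG),$$
$$I_2=\sum_{\alpha,\beta}\operatorname{tr}(C_{\alpha\beta}C_{\beta\alpha}^\dagger)=\sum_{\alpha,\beta}\operatorname{tr}(KNK\,E_\alpha GE_\beta NE_\alpha G^\dagger E_\beta).$$
By (5) and (6),
$$\mathbb E|I_1|\le q+B^2(2\sqrt q\,B^{-3}+B^{-6})\le q+1.$$
By (3), $|I_2|\le B^9\zeta^2\le1$. Since $\sigma\le1$, we obtain $\|\delta(Y)\|_{L^2}^2\le2q+2(q+2)\le8q$.

**Step 5: measurement.** Using $\|\Psi\|\le\sqrt2$ and (6),
$$\|\Xi\|_{L^2}\le\frac{2\sqrt q}{\sigma}+B^{-2},\qquad\text{so}\qquad\|\Xi\|_{L^2}^2\le\frac{10q}{\sigma^2}.$$
A measurement operator $O_x$ has probability $p_x=\nu\,\mathbb E\operatorname{tr}(\Psi^\dagger O_x\Psi)$, where $\nu=2^b/(1+\lambda)$. Equation (7) and Cauchy–Schwarz give
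$$p_x'^2\le4\nu\,p_x\,\mathbb E\operatorname{tr}(\Xi^\dagger O_x\Xi).$$
Divide by $p_x$ and sum over $x$. ∎

### 4.3 Adaptive protocols

Lemma 6 averages over $g$ within one experiment, whereas a protocol meets the same $g$ in all of its experiments. The next lemma lets us pass between the two settings.

**Lemma 7.** *For a fixed experiment, the expected total variation distance between the outcome distributions of $W\rho W^\dagger$ and $\omega_\theta$ is at most $2q2^b/\sqrt d+\lambda$.*

*Proof.* On the system alone, $\operatorname{Tr}(E_\alpha E_\beta)=\mathbf 1_{\alpha=\beta}/d$. Hence $\|\sum_\alpha v_\alpha E_\alpha\|\le d^{-1/2}$ for every unit vector $v$. By duality, every operator $X$ on $\mathbb C^D$ satisfies
$$\sum_\alpha|\operatorname{Tr}(E_\alpha X)|^2\le\|X\|_{\rm tr}^2/d.\tag{8}$$

Let $p_x(g)=\operatorname{Tr}(O_xW\rho W^\dagger)$. Differentiating the $q$ steps gives $\partial_\alpha p_x=2\sigma\operatorname{Re}\operatorname{Tr}(E_\alpha X)$ for an operator $X$ with $\|X\|_{\rm tr}\le2q\|\rho\|\operatorname{Tr}O_x$. By (8) and the Poincaré inequality,
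$$\sum_x\mathbb E|p_x-\mathbb Ep_x|\le\frac{4q\|\rho\|D}{\sqrt d}=\frac{4q2^b}{\sqrt d}.$$
Depolarization adds at most $\lambda$ to the distance. ∎

*Proof of Theorem 1.* Consider first $H=\pm2\varepsilon Z$. Their steps differ by at most $4\varepsilon\tau$ in norm, while a successful protocol separates them by total variation distance at least $1/3$. A hybrid argument gives $T\ge1/(12\varepsilon)$.

For the second term, suppose for a contradiction that
$$1\le2^b\mathcal N\le10^{-6}(\Lambda/\varepsilon)^2.$$
Set $\theta_0=2\varepsilon\tau\le\sigma$ and $\lambda=1/(100\mathcal N)$. Every experiment then has $B\le1600(2^b\mathcal N)^2\le(\Lambda/\varepsilon)^4$. If the constant $C$ in the theorem is large, then $\zeta\le B^{-8}$, and $d$ exceeds any prescribed power of $\Lambda/\varepsilon$.

*The instances satisfy the promise.* Take $H=\widetilde H-(\operatorname{tr}\widetilde H)I$ with $\theta=\pm\theta_0$. It is traceless, and $\|H\|\le\Lambda$ whenever $\|A\|\le4\sigma$. Let
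$$\varphi(\theta)=d^{-1}\,\mathbb E\operatorname{Tr}\arctan(\theta+\sigma S_0).$$
This function is odd, and Jensen's inequality gives $\varphi'(\theta)\ge(1+\theta^2+\sigma^2)^{-1}\ge1/2$. Therefore $\mathbb E\operatorname{tr}\widetilde H=0$, while $\mathbb Eh=2\varphi(\theta)/\tau$ has the sign of $\theta$ and modulus at least $2\varepsilon$.

We have $\partial_\alpha h=\frac\Lambda8\operatorname{tr}\big(Z(I+A^2)^{-1}E_\alpha\big)$, and the same formula without $Z$ holds for $\operatorname{tr}\widetilde H$. By (8), both quantities have variance at most $\Lambda^2/(64d)$. So with probability at least $0.99$, the Hamiltonian satisfies the promise, $|h|>\varepsilon$, and $h$ has the sign of $\theta$. The sign of the protocol's estimate thus identifies $\theta$ with probability at least $2/3-0.01$.

*Passing to averaged experiments.* Replacing $H$ by $\widetilde H$ changes the transcript distribution by at most $\mathcal N\tau\,\mathbb E|\operatorname{tr}\widetilde H|\le\mathcal N/(8\sqrt d)$.

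Let $\mathsf P_\theta$ be the transcript distribution obtained when every experiment outputs its state $\omega_\theta$. Couple this process to the true one, experiment by experiment. Histories drawn from $\mathsf P_\theta$ are independent of $g$, so Lemma 7 applies at each of them. The two processes disagree with probability at most $2\mathcal N2^b/\sqrt d+\lambda\mathcal N$.

These changes total at most $0.02$. Hence
$$\operatorname{TV}(\mathsf P_{\theta_0},\mathsf P_{-\theta_0})\ge\tfrac13-0.06>0.27.\tag{9}$$

*Accumulating information.* Integrating Lemma 6 over $[-\theta_0,\theta_0]$ shows that an experiment with $q$ steps satisfies
$$1-\sum_x\sqrt{p_x(\theta_0)p_x(-\theta_0)}=\frac12\sum_x\Big(\int_{-\theta_0}^{\theta_0}\frac{p_x'}{2\sqrt{p_x}}\,d\theta\Big)^2\le\mu q,\qquad\mu=\frac{20\cdot2^b\theta_0^2}{\sigma^2}.$$
By induction on the remaining number of steps, the overlap $\sum\sqrt{\mathsf P_{\theta_0}\mathsf P_{-\theta_0}}$ of the full transcripts is at least $1-\mu\mathcal N$. Since $\theta_0/\sigma=32\varepsilon/\Lambda$,
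$$\operatorname{TV}(\mathsf P_{\theta_0},\mathsf P_{-\theta_0})\le\sqrt{2\mu\mathcal N}\le32\sqrt{40\cdot10^{-6}}<0.21.$$
This contradicts (9). Thus $T=\mathcal N\tau>10^{-6}\Lambda^2\tau/(2^b\varepsilon^2)$. ∎

## 5 An application to trace estimation

Knill and Laflamme [5] estimate the normalized trace of a unitary with one clean qubit and $O(1/\varepsilon^2)$ controlled queries. With pure states and inverse queries, amplitude estimation needs only $O(1/\varepsilon)$. The same hard family shows that, with limited workspace, this speedup requires purity.

**Theorem 4.** *Let $\varepsilon\le1/32$ and $a\le n-C\log(1/\varepsilon)$. Suppose that a protocol with $b$ clean qubits per experiment estimates $2^{-n}\operatorname{Tr}U$ to error $\varepsilon$, with probability at least $2/3$, for every $n$-qubit unitary $U$. Then it makes $\Omega(2^{-b}/\varepsilon^2)$ queries, even if it may query $U$, $U^\dagger$ and their controlled versions.*

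*Proof.* Take $\Lambda=\tau=1$ and $U=Ze^{-i\widetilde H}$. Each query is one extended step together with a known unitary. Moreover,
$$-\operatorname{Im}\operatorname{tr}U=2\operatorname{tr}\big(Z\,v(A)\big),\qquad v(x)=\frac x{1+x^2}.$$
The function $v$ is odd, with $|v'|\le1$ and $v'(x)\ge1-3x^2$. If we replace $\arctan$ by $v$ in the definition of $\varphi$, then $\varphi'\ge1-6\sigma^2\ge1/2$, and the variance bound is unchanged. An $\varepsilon$-accurate trace estimate therefore identifies the sign of $\theta$ as before. The rest of the proof of Theorem 1 applies. ∎

## 6 Discussion and future work

For arbitrary Hamiltonians, and in the regime of Corollary 3, purity and pulse rate enter the optimal evolution time only through the ratio $\tau/2^b$, up to logarithmic factors. The large step size of eigenphase engineering costs about $\log_2(\Lambda/\varepsilon)$ clean qubits.

Our lower bound does not cover devices with $n$ or more mixed ancillas. Such a device can evolve two copies of the system, and the crossing terms in (3) need no longer be small. We expect the bound to remain true there but have not proved it. The hard Hamiltonians are neither local nor sparse, so the purity needed for the local learning and certification tasks of [1] is a separate question. Our pulses are multiqubit operations with $2^{b-1}$ controlled branches, and we have not optimized their gate count.

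## Statement on the use of artificial intelligence

This manuscript and its proofs were produced by an AI system and have not been independently refereed.

## A Proofs

This appendix uses the notation of Section 3.

### A.1 Proof of Lemma 3

**Part 1.** Each factor of $B$ is $R+O(|t|\Lambda)$, and $R^\ell=I$ because $\ell$ is even. Thus $B=I+O(\chi)$. Also $N_{\mathbf Q}=I+O(|t|\Lambda)$, so its inverse square root is a convergent power series. This proves analyticity and the norm bound.

Differentiating $\Pi_{\mathbf Q}^2=\Pi_{\mathbf Q}$ at $t=0$ gives $\Pi(\partial_t\Pi_{\mathbf Q})\Pi=0$. Hence only $B$ contributes to the derivative of $M$. Since $R|u\rangle=|u\rangle$, that derivative is $-i\ell\bar H$, where $\bar H$ is an average of conjugates of $H$ by unitaries that commute with $Z$. Each conjugate has $Z$-coefficient $h$.

**Part 2.** We must bound $\|(I-\Pi_{\mathbf Q'})B\,\Pi_{\mathbf Q}\|$. On the disk $|s|\le1$, the function $F(s)$ is analytic and has Lipschitz constant $Ct\Lambda$. For $|\operatorname{Im}x|\le w$, the numbers $e^{\pm x/w}$ have positive real part, so
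$$|s(x)|\le\min\{1,e^{\operatorname{Re}x/w}\},\qquad|1-s(x)|\le e^{-\operatorname{Re}x/w}.$$

On the rectangle $|\operatorname{Re}x|\le2w$, $|\operatorname{Im}x|\le w$, define $B_0(x)=I$ and
$$B_k(x)=F(1)^{-k}\,F(s(k-1-x))\cdots F(s(-k-x))\,F(0)^{-k}.$$
Since $F(0)$ and $F(1)$ are unitary, $B_{k+1}$ is obtained by multiplying $B_k$ on each side by a factor $I+O(t\Lambda e^{-k/w})$. So $B_k$ converges uniformly to an analytic function $B_\infty$, with
$$\|B_\infty(x)-I\|\le Cwt\Lambda,\qquad\|B_\infty(0)-B_{w^2}(0)\|\le Cwt\Lambda e^{-w}.\tag{10}$$
Shifting the index in the product gives $B_\infty(x+1)=F(1)^{-1}B_\infty(x)F(0)$.

Let $E(x)=(I-\Pi_{\mathbf Q'})B_\infty(x)\Pi_{\mathbf Q}$. Both projectors are $\Pi+O(t\Lambda)$, so $\|E(x)\|\le Cwt\Lambda$ on the rectangle. We also have $E(x+1)=\mathcal A(E(x))$, where $\mathcal A(O)=F(1)^{-1}OF(0)$.

On the range of $\Pi_{\mathbf Q}$, the unitary $F(0)$ is within $t\Lambda$ of $1$. On the range of $I-\Pi_{\mathbf Q'}$, the unitary $F(1)$ is within $t\Lambda$ of $-1$. Therefore $\mathcal A$ preserves the operators of the form $O=(I-\Pi_{\mathbf Q'})O\,\Pi_{\mathbf Q}$, and on them
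$$\|\mathcal A(O)-O\|\ge(2-2t\Lambda)\|O\|\ge\|O\|.$$

Now $(\mathcal A-\mathrm{id})^wE(0)$ is the $w$-th forward difference of $E$ at zero. Cauchy's estimate on circles of radius $w$ gives
$$\|E(0)\|\le\max_{0\le x\le w}\|E^{(w)}(x)\|\le Cwt\Lambda\,\frac{w!}{w^w}\le Cwt\Lambda\,2^{1-w}.$$
Finally, $B=F(1)^{w^2}B_{w^2}(0)F(0)^{w^2}$, and the outer factors commute with the respective projectors. The second bound in (10) completes the proof.

**Part 3.** For $v=\sum_i|i\rangle\otimes v_i$, define
$$|v|_\infty=\sqrt K\max_i\|v_i\|,\qquad|v|_1=K^{-1/2}\sum_i\|v_i\|.$$
Both norms equal $\|\varphi\|$ on $|u\rangle\otimes\varphi$, and $\|\langle u|v\|\le|v|_1\le|v|_\infty$. So $\Pi$ is a contraction for both norms, and every power of $R$ has norm at most 3.

For $0\le s\le1$, we have $F(s)=R+O(t\Lambda)$ in both induced norms. It follows that products of at most $\ell$ such factors are bounded by a constant in both norms. The same is true of the resolvents $(z-F(s))^{-1}$ on $|z-1|=1$, and hence of the spectral projectors.

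Changing $(Q_i,Q_i')$ changes each $F(s)$ by $R$ times an operator of norm at most $2t\Lambda$ supported on index $i$. As a map from $|\cdot|_\infty$ to $|\cdot|_1$, this difference has norm at most $6t\Lambda/K$. By telescoping and the resolvent identity, $B$, $\Pi_{\mathbf Q}$ and $\Pi_{\mathbf Q'}$ each change by $O(\chi/K)$ in this mixed norm.

Thus $N_{\mathbf Q}$, $N_{\mathbf Q'}$ and $\langle u|\Pi_{\mathbf Q'}B\,\Pi_{\mathbf Q}|u\rangle$ each change by $O(\chi/K)$ in operator norm. The inverse square root is Lipschitz near $I$, so the same bound holds for $M$. ∎

### A.2 Proof of Lemma 4

**Part 1.** Let $\mathbf M=M_m\cdots M_1$. The end frames are flat. Applying Lemma 3(2) to each block shows that the circuit maps $|u\rangle\otimes\varphi$ to $|u\rangle\otimes\mathbf M\varphi$, with error $O(m\chi2^{-w})$ for every unit vector $\varphi$. The claim follows because $X+iY=2J$, and $2J$ has expectation 1 in the initial state.

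**Part 2.** Write $\mathcal M_k=\mathrm{id}+\mathcal D_k$. For small $c_1$, Lemma 3(1) gives $\|\mathcal D_k\|\le1/6$ throughout $|t|\le t_0$. With empty products read as the identity,
$$\mathcal M_1\cdots\mathcal M_k=\mathcal M_1\cdots\mathcal M_{k-1}+\sum_{i=1}^k(\mathcal M_1\cdots\mathcal M_{k-i-1})(\mathcal D_{k-i+1}\cdots\mathcal D_k).$$
The two factors in each summand depend on disjoint sets of frames, so they are independent.

Let $y_k$ be the eigenvalue of $\mathbb E\,\mathcal M_1\cdots\mathcal M_k$ on $J$, with $y_0=y_{-1}=1$. Then
$$|y_k-y_{k-1}|\le\sum_{i=1}^k6^{-i}|y_{k-i-1}|.$$
We claim that $|y_k/y_{k-1}-1|\le1/2$. If this holds for all earlier indices, then $|y_{k-i-1}|\le2^i|y_{k-1}|$. The sum is then at most $|y_{k-1}|\sum_{i\ge1}3^{-i}=|y_{k-1}|/2$, which proves the claim.

It follows that $\log z_m=\sum_{k=1}^m\operatorname{Log}(y_k/y_{k-1})$ is analytic, vanishes at zero, and has modulus at most $m$. Since $[J,J^\dagger]=Z$, Lemma 3(1) gives
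$$z_m'(0)=\sum_{k=1}^m2i\ell\,\mathbb E\,2^{-n}\operatorname{Tr}\big(J^\dagger[\bar H_k,J]\big)=2im\ell h.$$

**Part 3.** Put $v=\chi^2/K$. The interior blocks $M_2,\dots,M_{m-1}$ share a distribution that does not depend on $m$. Its mean commutes with $\mathcal G$, so it has the form $\bar M=\operatorname{diag}(\mu_0,\mu_1)\otimes I$ with $|\mu_s|\le1$.

Write $M_k=\bar M+\xi_k$ for these blocks. Lemma 3(3) and the Efron–Stein inequality give $\mathbb E\|\xi_k\|_{\rm F}^2\le Cv$. The error in Lemma 3(2) is orthogonal to the range of $\Omega_{\mathbf Q'}$, so
$$M_k^\dagger M_k\succeq(1-C\chi^24^{-w})I\succeq(1-Cv)I.$$
Together these bounds imply $|\mu_s|\ge1-Cv$. Define
$$V=\operatorname{diag}(\mu_0/|\mu_0|,\ \mu_1/|\mu_1|)\otimes I,\qquad\phi=\arg\mu_1-\arg\mu_0.$$
Since $\mu_s=1+O(\chi)$, the function $\phi$ is continuous and $\phi(0)=0$.

For $3\le k\le m-1$, the matrix $\xi_k$ has mean zero and is independent of $M_{k-2},\dots,M_2$. Hence
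$$\mathbb E[M_k\cdots M_2]=\bar M\,\mathbb E[M_{k-1}\cdots M_2]+\mathbb E[\xi_k\xi_{k-1}M_{k-2}\cdots M_2].$$
By Cauchy–Schwarz, the last term has normalized trace norm at most $Cv$. It commutes with $\mathcal G$, so its operator norm is at most twice that.

Iterating, the interior product $\mathbf M'=M_{m-1}\cdots M_2$ satisfies $\|\mathbb E\mathbf M'-V^{m-2}\|\le Cmv$. Since $\mathbf M'$ is a contraction,
$$\mathbb E\|\mathbf M'-V^{m-2}\|_{\rm F}^2\le2-2\operatorname{Re}2^{-n}\operatorname{Tr}\big(V^{2-m}\,\mathbb E\mathbf M'\big)\le Cmv.$$

The two end blocks and $V$ are all $I+O(\chi)$, and $V^{-m}JV^m=e^{im\phi}J$. Therefore
$$|z_m(t)-e^{im\phi(t)}|\le C(\sqrt{mv}+\chi)\le\tfrac1{10}$$
when $c_1$ and $c_2$ are small. In particular, $|z_m(t)|\ge9/10$.

The same estimate holds at every time in $[0,t]$. The continuous function $\operatorname{Im}\log z_m-m\phi$ vanishes at zero, so its modulus stays at most $\arcsin(1/10)<1/9$. ∎
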